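# A Coin Tossing Method for Forward-Backward SDEs: Approximate Solutions at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct approximate solutions of coupled Forward-Backward SDEs whose coefficients are bounded, Lipschitz in space and ½-Hölder in time, and whose diffusion coefficient does not depend on $Z$. The processes take values in arbitrary separable Hilbert spaces. No nondegeneracy, monotonicity, weak coupling or short horizon is required, and an exact solution need not exist. When the coefficients do not depend on $Z$, a single sweep of $n$ Markovian conditional expectations reduces the mean square error in the terminal condition to $C/n$, with $C$ independent of the dimensions. A Monte-Carlo version reaches error $\varepsilon^2$ with $\exp(C\varepsilon^{-2}\log(1/\varepsilon))$ evaluations of the coefficients. When the drift and the generator depend on $Z$, the cost is $(m/\varepsilon)^{C\varepsilon^{-6}}$, where $m$ is the dimension of the Brownian motion. Conversely, every algorithm needs $\exp(c\varepsilon^{-1/6})$ evaluations in the worst case, and in infinite dimensions approximate solvability can fail if the diffusion coefficient depends on $Z$.

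**Keywords:** Forward-Backward SDEs, approximate solvability, Monte-Carlo method, curse of dimensionality, fixed points, rate of convergence.

**2020 Mathematics Subject Classification.** Primary: 60H35; Secondary: 60H10, 65C05, 47H10, 68Q17.

## 1 Introduction

This paper concerns Forward-Backward SDEs (FBSDEs) of the form

$$
\begin{cases}
X_t=x_0+\int_0^t b(s,X_s,Y_s,Z_s)ds+\int_0^t\sigma(s,X_s,Y_s)dW_s;\\
Y_t=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)ds-\int_t^T Z_sdW_s.
\end{cases}\tag{1.1}
$$

Here $W$ is a Brownian motion of dimension $m\ge1$, and $X,Y$ take values in real separable Hilbert spaces $\mathbb X,\mathbb Y$. Lipschitz continuity does not make (1.1) well posed. The known theories add nondegeneracy of $\sigma$, monotonicity, weak coupling or another structural condition; see [17], [18] and the references there.

Ma-Yong [19] proposed a weaker notion of solvability. Given $y\in\mathbb Y$ and a square integrable adapted process $z$, run both equations forward:

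$$
\begin{cases}
X_t=x_0+\int_0^t b(s,X_s,Y_s,z_s)ds+\int_0^t\sigma(s,X_s,Y_s)dW_s;\\
Y_t=y-\int_0^t f(s,X_s,Y_s,z_s)ds+\int_0^t z_sdW_s;
\end{cases}
\qquad V(y,z)\triangleq\frac12E|Y_T-g(X_T)|^2.\tag{1.2}
$$

The FBSDE is *approximately solvable* if $\inf V=0$. They proved this for a class of finite dimensional equations. Cvitanić-Zhang [8] asked for explicit controls with a rate of convergence, their goal being a Monte-Carlo method for high dimensions. They showed that steepest descent achieves $V\le\varepsilon^2$ after polynomially many decoupled FBSDEs. Their theorem concerns smooth, nondegenerate, one dimensional equations with $b=0$ and $f$ independent of $Z$, and their iterates are not Markovian.

Much has been done since. Delarue-Menozzi [10] analyzed a Markovian grid scheme for nondegenerate equations. Bender-Zhang [5] obtained a Markovian iteration under weak coupling or monotonicity. The functional $V$ became the loss of the deep BSDE method [11]. The error of that method is bounded in terms of the loss in [12] and [20] under weak coupling conditions, and in Bender-Flierl [4] for nondegenerate equations whose PDE has a classical solution. Multilevel Picard methods have polynomial cost for classes of decoupled equations [14], [15]. All these results concern well posed problems. To our knowledge, no dimension-free bound is known for (1.1) without structural conditions.

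There is a reason to expect none. Let $\pi$ denote the projection onto the closed unit ball, and take

$$
\mathbb X=\mathbb Y,\quad T=1,\quad x_0=0,\quad b=\pi(y),\quad \sigma=0,\quad f=0.\tag{1.3}
$$

Then $V(y,0)=\frac12|y-g(\pi y)|^2$, so making $V(\cdot,0)$ small is Brouwer's fixed point problem. That problem needs exponentially many evaluations in the maximum norm [13]. In the Euclidean norm it is PPAD-hard at a fixed accuracy [22]. In infinite dimensions it may have no approximate solution (Theorem 1.2 below).

In this paper we show that the control $z$ removes this obstacle. Under the boundedness and Lipschitz conditions of Assumption 1.1 we prove the following.

* If $b,f$ do not depend on $z$, then $n$ Markovian conditional expectations give a control with $V\le C/n$ (Theorem 2.3). A Monte-Carlo version reaches $V\le\varepsilon^2$ in expectation with $\exp(C\varepsilon^{-2}\log(1/\varepsilon))$ evaluations, in every dimension (Theorem 2.4).
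* For general $b,f$ the same accuracy is reached with $(m/\varepsilon)^{C\varepsilon^{-6}}$ evaluations, whatever $\mathbb X$ and $\mathbb Y$ are. In particular, (1.1) is always approximately solvable (Theorem 3.2).
* No algorithm has cost polynomial in the dimension and $1/\varepsilon$ on this class (Theorem 4.2). Approximate solvability can fail in infinite dimensions if $\sigma$ depends on $z$ (Theorem 4.3).

The method carries a forecast of $Y$ along with the forward process. At each time step a fair coin is tossed. On heads the forecast is kept. On tails it is replaced by the value that $Y$ *would have taken on heads*. The key is that the forecast can remain wrong only if $Y$ keeps moving, while a bounded martingale in a Hilbert space has bounded expected quadratic variation. This replaces both the fixed point theorem and the regularity of the decoupling field.

Related ideas occur in learning theory. Fixed points are replaced by fixed points in expectation in [23]. The swap regret algorithms of [9] and [21] use a tree to trade dependence on the dimension for exponential dependence on the accuracy; see [2] for related hardness results. A martingale variance bound underlies the agreement protocols of Aaronson [1]. Evaluating the policy actually implemented, so that errors add instead of multiplying, is familiar from [3]. Our lower bound hides a long chain in the coefficients, as in [13], and uses random directions as in [7].

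The results have three limitations. First, a small $V$ means that (1.1) holds exactly with a slightly perturbed terminal condition. Closeness to an exact solution needs a stability estimate in addition; see §2.4. Second, the exponents in our upper and lower bounds do not match. Third, the constant $K$ below refers to Hilbert norms, so the bounds are uniform in the dimension only for families in which $K$ stays bounded. Normalized norms such as $|x|^2=d^{-1}\sum_j|x^j|^2$ are allowed.

We regard $\sigma$ and $z$ as elements of $\mathbb X^m$ and $\mathbb Y^m$, with the Hilbert-Schmidt norms.

**Assumption 1.1** *Each $\varphi\in\{b,\sigma,f,g\}$ is deterministic and satisfies, in the variables on which it depends in (1.1),*
$$
|\varphi|\le K,\qquad|\varphi(t,x,y,z)-\varphi(t',x',y',z')|\le K\big[|t-t'|^{1/2}+|x-x'|+|y-y'|+|z-z'|\big].
$$

The letter $C$ denotes constants depending only on $K$ and $T$. The *cost* of an algorithm is the number of point evaluations of the coefficients. In our algorithms the numbers of vector operations and of random draws obey bounds of the same form.

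We shall use one result from fixed point theory, and only for counterexamples.

**Theorem 1.2** (Benyamini-Sternfeld [6]) *Let $B$ be the closed unit ball of an infinite dimensional normed space. There are a Lipschitz map $\phi:B\to B$ and $\delta>0$ such that $|\phi(y)-y|\ge\delta$ for all $y\in B$.*

In a Hilbert space $\pi$ is 1-Lipschitz and fixes $B$, so this gives
$$
|\phi(\pi y)-y|\ge|\phi(\pi y)-\pi y|\ge\delta\quad\text{for all }y.\tag{1.4}
$$

Section 2 presents the method for coefficients independent of $z$. Section 3 treats the general case, and §4 proves the negative results.

## 2 The Coin Tossing Method

Let $\mathbf F=\{\mathcal F_t\}$ be the augmented filtration of $W$, and write $E_t\triangleq E\{\cdot|\mathcal F_t\}$. All controls are $\mathbf F$-adapted. Assumption 1.1 holds throughout §§2 and 3. Fix $n\ge2$ and set
$$
h\triangleq T/n,\qquad t_i\triangleq ih,\qquad\Delta W_i\triangleq W_{t_{i+1}}-W_{t_i}.
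$$

### 2.1 The Control Problem

In this subsection $b$ and $f$ may depend on $z$.

We first remove $f$. Let $R_t\triangleq\int_0^tf(s,X_s,Y_s,z_s)ds$, so that $|R_t|\le KT$. Take $(X,R)$ as the forward component and $Y+R$ as the backward one. The new generator is zero, and the other coefficients are
$$
(b,f)(t,x,y-r,z),\qquad(\sigma(t,x,y-r),0),\qquad g(x)+KT\,\pi\big(r/(KT)\big).
$$
They satisfy Assumption 1.1 with a constant depending only on $K,T$, and $V(y,z)$ is unchanged. *Hence we assume $f=0$ in the constructions and proofs of §§2 and 3.*

Next we extract random numbers from $W$. The *seed* of an interval $[r,r']$ is
$$
W^1_r-2W^1_{(r+r')/2}+W^1_{r'}.
$$
It is a nondegenerate Gaussian variable and is $\mathcal F_{r'}$-measurable. Given intervals with disjoint interiors, their seeds and the restriction of $W$ to the complement of these interiors are mutually independent, since the covariances vanish. From one seed we can generate countably many independent random variables with prescribed laws. In a simulation, one simply draws fresh random numbers.

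The following lemma turns a time discrete chain into a control.

**Lemma 2.1** *Let $\xi_0=x_0$ and $\xi_{i+1}=\xi_i+hB_i+S_i\Delta W_i$. Assume that $B_i,S_i$ are $\mathcal F_{t_{i+1}}$-measurable and bounded by $K$, and that $\Delta W_i$ is independent of $\mathcal F_{t_i}\vee\sigma(S_i)$. Define $(y,z)$ by martingale representation:*
$$
Y_t\triangleq E_t\{g(\xi_n)\}=y+\int_0^tz_sdW_s.\tag{2.1}
$$
*Let $X$ be given by (1.2), and denote*
$$
\beta_i\triangleq E_{t_i}\Big\{B_i-\frac1h\int_{t_i}^{t_{i+1}}b(t_i,\xi_i,Y_t,z_t)dt\Big\},\qquad\gamma_i\triangleq S_i-\sigma(t_i,\xi_i,Y_{t_i}).
$$
*Then*
$$
V(y,z)+\max_{i\le n}E|X_{t_i}-\xi_i|^2\le\frac Cn+\frac Cn\sum_{i=0}^{n-1}E\{|\beta_i|^2+|\gamma_i|^2\}.
$$

*Proof.* Since $Y$ is a martingale bounded by $K$,
$$
v_i\triangleq E|Y_{t_{i+1}}-Y_{t_i}|^2=E|Y_{t_{i+1}}|^2-E|Y_{t_i}|^2\quad\text{satisfies}\quad|y|^2+\sum_{i=0}^{n-1}v_i\le K^2.\tag{2.2}
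$$
Put $D_i\triangleq X_{t_i}-\xi_i$. Then
$$
\begin{aligned}
D_{i+1}-D_i={}&\int_{t_i}^{t_{i+1}}[b(t,X_t,Y_t,z_t)-b(t_i,\xi_i,Y_t,z_t)]dt-h\beta_i\\
&-\mu_i-\gamma_i\Delta W_i+\int_{t_i}^{t_{i+1}}[\sigma(t,X_t,Y_t)-\sigma(t_i,\xi_i,Y_{t_i})]dW_t,
\end{aligned}
$$
where $E_{t_i}\mu_i=0$ and $|\mu_i|\le4Kh$. The three terms in the second line are martingale differences, and $E|\gamma_i\Delta W_i|^2=hE|\gamma_i|^2$. For $t\in[t_i,t_{i+1}]$ we have $E|X_t-X_{t_i}|^2\le Ch$ and $E|Y_t-Y_{t_i}|^2\le v_i$. Therefore
$$
E|D_i|^2\le Ch\sum_{j<i}\Big[E|D_j|^2+h+v_j+E|\beta_j|^2+E|\gamma_j|^2\Big].
$$
The discrete Gronwall inequality and (2.2) give the bound on $E|D_i|^2$. Finally, $2V(y,z)=E|g(\xi_n)-g(X_T)|^2\le K^2E|D_n|^2$. ■

The usual stability estimate for Lipschitz SDEs also gives, for any $y'\in\mathbb Y$,
$$
V(y',z)\le2V(y,z)+C|y'-y|^2.\tag{2.3}
$$

### 2.2 The Forecasts

For the rest of §2 the coefficients do not depend on $z$. For a state $x$ and a forecast $a\in\mathbb Y$, denote the Euler step by
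$$
\Psi_i(x,a)\triangleq x+hb(t_i,x,a)+\sigma(t_i,x,a)\Delta W_i.
$$
The exact form of the method is the backward recursion
$$
\begin{cases}
u_n(x,a)\triangleq g(x);\\
u_i(x,a)\triangleq\frac12E\Big\{u_{i+1}(x',a)+u_{i+1}\big(x',u_{i+1}(x',a)\big)\Big\},\qquad x'=\Psi_i(x,a).
\end{cases}\tag{2.4}
$$
It is explicit, and its state space does not grow with $n$.

To allow for numerical errors, let $\hat u_i(x,a)$, $1\le i\le n$, be any functions bounded by $K$. They may also depend on auxiliary random numbers, and we only require joint measurability. Define a Markov chain by $(\xi_0,a_0)\triangleq(x_0,0)$ and
$$
\xi_{i+1}\triangleq\Psi_i(\xi_i,a_i),\qquad
a_{i+1}\triangleq\begin{cases}a_i&\text{on heads};\\ \hat u_{i+1}(\xi_{i+1},a_i)&\text{on tails}.\end{cases}\tag{2.5}
$$
The fair coin and the random numbers of $\hat u_{i+1}$ are independent, and both come from the seed of $[t_i,t_{i+1}]$. Thus $(\xi_i,a_i)$ is $\mathcal F_{t_i}$-measurable.

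From now on $u_i(x,a)$ denotes the mean of $g(\xi_n)$ when this chain is started from $(x,a)$ at step $i$. It depends only on $\hat u_{i+1},\dots,\hat u_n$. We may therefore choose $\hat u_i=u_i$ by backward induction, and this choice gives (2.4). In general we put
$$
\delta_i^2\triangleq E|\hat u_i(\xi_i,a_{i-1})-u_i(\xi_i,a_{i-1})|^2.
$$
Define $Y,y,z$ by (2.1). By the Markov property, $Y_{t_i}=u_i(\xi_i,a_i)$.

**Lemma 2.2** *We have*
$$
\sum_{i=0}^nE|a_i-Y_{t_i}|^2\le24K^2+6\sum_{i=1}^n\delta_i^2.
$$

*Proof.* Denote $e_i\triangleq E|a_i-Y_{t_i}|^2$. Fix $i<n$ and put
$$
p\triangleq u_{i+1}(\xi_{i+1},a_i),\qquad\hat p\triangleq\hat u_{i+1}(\xi_{i+1},a_i),\qquad q\triangleq u_{i+1}(\xi_{i+1},\hat p).
$$
The pair $(a_{i+1},Y_{t_{i+1}})$ equals $(a_i,p)$ on heads and $(\hat p,q)$ on tails. The coin is independent of $(a_i,Y_{t_i},p,\hat p,q)$, so
$$
e_{i+1}=\tfrac12E|a_i-p|^2+\tfrac12E|\hat p-q|^2,\qquad v_i=\tfrac12E|p-Y_{t_i}|^2+\tfrac12E|q-Y_{t_i}|^2.
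$$
Now
$$
\begin{aligned}
|a_i-p|^2&\le\tfrac32|a_i-Y_{t_i}|^2+3|p-Y_{t_i}|^2,\\
|\hat p-q|^2&\le3\big[|\hat p-p|^2+|p-Y_{t_i}|^2+|q-Y_{t_i}|^2\big].
\end{aligned}
$$
Hence
$$
e_{i+1}\le\tfrac34e_i+6v_i+\tfrac32\delta_{i+1}^2.
$$
Sum over $i$ and note that $e_0=|y|^2$. By (2.2) we obtain $\frac14\sum_ie_i\le6K^2+\frac32\sum_i\delta_i^2$. ■

The proof uses no continuity of $u_i$ or $\hat u_i$. This is why shocks in the associated PDE do no harm.

**Theorem 2.3** *Let Assumption 1.1 hold, with $b,f$ independent of $z$. The control defined by (2.5) and (2.1) satisfies*
$$
V(y,z)+\max_{i\le n}E|X_{t_i}-\xi_i|^2+\frac1n\sum_{i=0}^nE|Y_{t_i}-a_i|^2\le\frac Cn+\frac Cn\sum_{i=1}^n\delta_i^2.
$$
*In particular, the recursion (2.4) gives $V(y,z)\le C/n$, with $y=u_0(x_0,0)$.*

*Proof.* Apply Lemma 2.1 with $B_i=b(t_i,\xi_i,a_i)$ and $S_i=\sigma(t_i,\xi_i,a_i)$. Then $E|\beta_i|^2\le2K^2(e_i+v_i)$ and $E|\gamma_i|^2\le K^2e_i$. Lemma 2.2 and (2.2) complete the proof. ■

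### 2.3 Monte-Carlo Implementation

The errors $\delta_i$ are not amplified in Theorem 2.3, so plain sampling suffices. A *run* from $(i,x,a)$ is a simulation of (2.5) from that state, with output $g(\xi_n)$. By backward induction on $i$, let $\hat u_i(x,a)$ be the average output of $n$ independent runs from $(i,x,a)$. Let $\hat y$ be the average output of $n$ independent runs from $(0,x_0,0)$.

**Theorem 2.4** *Let Assumption 1.1 hold, with $b,f$ independent of $z$, and let $0<\varepsilon<\frac12$. For a suitable $n\le C\varepsilon^{-2}$,*
$$
E\{V(\hat y,z)\}\le\varepsilon^2,
$$
*where the expectation is over the simulation producing $\hat y$. The cost of computing $\hat y$, and of simulating one path $(\xi_i,a_i)_{i\le n}$, is at most $\exp(C\varepsilon^{-2}\log(1/\varepsilon))$. The constants do not depend on $\mathbb X$, $\mathbb Y$ or $m$.*

*Proof.* The output of a run from $(i,x,a)$ is bounded by $K$. Its mean is exactly $u_i(x,a)$, because $u_i$ refers to the chain actually simulated. Thus $\delta_i^2\le K^2/n$ and $E|\hat y-y|^2\le K^2/n$. Theorem 2.3 and (2.3) give $E\{V(\hat y,z)\}\le C/n$.

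Let $c_i$ be the maximal cost of a run from step $i$. Then $c_n=1$ and $c_i\le2+(n+1)c_{i+1}$. Hence $c_0\le(n+3)^n$, and $\hat y$ costs at most $n(n+3)^n$. ■

### 2.4 Some Consequences

*Well posed equations.* Suppose all processes are scalar, $b=0$, $f$ is independent of $z$, the coefficients are bounded and smooth with bounded derivatives, and $\sigma$ is uniformly nondegenerate. Let $(X^*,Y^*,Z^*)$ solve (1.1). Theorem 2.1 of [8] states that, for every control,
$$
E\Big\{\sup_{t\le T}\big[|X_t-X^*_t|^2+|Y_t-Y^*_t|^2\big]+\int_0^T|z_t-Z^*_t|^2dt\Big\}\le C'V(y,z),
$$
where $C'$ depends on $T$ and the coefficients. So the control given by (2.4) converges to the exact solution with mean square error $O(1/n)$. The same conclusion holds whenever such a stability estimate is available.

*Equations without solutions.* In (1.3) take $\mathbb Y=\ell^2$ and the following variant of Kakutani's map [16]:
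$$
g(x)=\big(1-|\pi x|,(\pi x)^1,(\pi x)^2,\dots\big).
$$
Since $|g|\le1$, a solution would satisfy $X_1=\int_0^1Y_tdt$, $|X_1|\le1$ and $EX_1=EY_1$. From $Y_1^{k+1}=X_1^k$, all coordinates of $EY_1\in\ell^2$ are equal, hence zero. As $Y^1_1=1-|X_1|\ge0$, we get $Y^1\equiv0$ and $|X_1|=1$. But $Y^k\equiv0$ implies $X^k\equiv0$ and then $Y^{k+1}\equiv0$, so $X_1=0$. Thus no solution exists, although Theorem 2.3 applies.

*Randomization is necessary.* In (1.3) take $\mathbb Y=\ell^2$ and $g=\phi\circ\pi$, with $\phi$ from Theorem 1.2. By (1.4), $V(y,0)\ge\delta^2/2$ for all $y$, whereas $\inf V=0$. Any method which keeps $z=0$ on noiseless equations fails on this example.

*Games.* A small $V$ can be useful without any stability estimate. Let player $j\in\{1,\dots,J\}$ control $dX^j=\alpha^jdt+\Sigma^jdW$ in $\mathbb R^d$, with $|\alpha^j|\le1$ and cost
$$
E\Big\{\frac12\int_0^T|\alpha^j_t|^2dt+G_j(X_T)\Big\}.
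$$
Assume that $G_j$ is Lipschitz, and convex and differentiable in $x^j$. Use the norm $|x|^2=J^{-1}\sum_j|x^j|^2$, and put $b^j(y)=\pi(-y^j)$, $\sigma=(\Sigma^j)_j$, $f=0$, $g^j=\nabla_{x^j}G_j$.

Given $(y,z)$, let $\alpha^j=\pi(-Y^j)$, so that $\langle\alpha^j+Y^j,\alpha'-\alpha^j\rangle\ge0$ for $|\alpha'|\le1$. By convexity, an open-loop deviation to $\alpha'$ changes the cost of player $j$ by at least
$$
E\int_0^T\Big[\langle E_tg^j(X_T)-Y^j_t,\alpha'_t-\alpha^j_t\rangle+\frac12|\alpha'_t-\alpha^j_t|^2\Big]dt\ge-\frac T2E|Y^j_T-g^j(X_T)|^2.
$$
The average gain from deviating is therefore at most $TV(y,z)$. If $\sigma,g$ satisfy Assumption 1.1, then (2.4) makes this gain at most $C/n$, for any number of players and with no monotonicity in their interaction.

## 3 Coefficients Depending on $Z$

We now let $b$ and $f$ depend on $z$. The process $z$ satisfies no bound like (2.2) on its increments, so it cannot be forecast in the same way. Instead we consider the whole function which maps the next Brownian increment to the next value of $Y$. This function is a martingale in a Gaussian $L^2$ space, and it determines both $Y$ and $z$.

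### 3.1 The Chain

Set
$$
\lambda\triangleq n^{-1/2},\qquad k\triangleq n^2,\qquad M\triangleq mn^3.
$$
Within the block $[t_i,t_{i+1}]$ we use the local time $s=t-t_i$ and write $w_s\triangleq W_{t_i+s}-W_{t_i}$. Divide $[0,h)$ into $k$ equal cells $I_1,\dots,I_k$. The first fraction $\lambda$ of each cell is called its *window*. Let $\Gamma$ be the set of $s\le(1-\lambda)h$ lying in no window. Then
$$
|[0,h)\setminus\Gamma|\le2\lambda h.\tag{3.1}
$$

For a bounded Borel function $G:\mathbb R^m\to\mathbb Y$ and $s<h$, denote $\|G\|^2\triangleq E|G(w_h)|^2$ and
$$
\Theta_sG(w)\triangleq\Big(E\,G(w+\eta),\ \frac{E\{G(w+\eta)\otimes\eta\}}{h-s}\Big),\qquad\eta\sim N(0,(h-s)I_m).
$$
The two components are the heat extension of $G$ and its gradient in $w$. The coordinates of $\eta/\sqrt{h-s}$ are orthonormal, so the inequalities of Jensen and Bessel give
$$
E|\Theta_sG(w_s)|^2\le\Big(1+\frac1{h-s}\Big)\|G\|^2\le\frac C{\lambda h}\|G\|^2,\qquad s\in\Gamma.\tag{3.2}
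$$

The state of the chain is a triple $\zeta=(x,B,S)$, equal to $(\xi_i,0,0)$ at the start of block $i$. The chain makes $k$ moves, which change only $(B,S)$ and do not use $\Delta W_i$. With $(B_i,S_i)$ the resulting values, it then sets $\xi_{i+1}\triangleq\xi_i+hB_i+S_i\Delta W_i$.

A *run* from $(i,j,\zeta,w)$ starts in state $\zeta$ just after move $j$ of block $i$, uses $w$ in place of $\Delta W_i$, and outputs $g(\xi_n)$. Let $G_{i,j}(\zeta,w)$ be its mean output, for $0\le j\le k$.

The moves are defined by backward induction. Move $j$ of block $i$, from state $\zeta=(x,B,S)$, draws all its random numbers from the seed of the window of $I_j$. It proceeds as follows.

1. Draw $s_j$ uniformly in $I_j$, and then $\bar w_j\sim N(0,s_jI_m)$. If $s_j\notin\Gamma$, set $\hat\theta_j=(\hat y_j,\hat z_j)\triangleq0$.
2. If $s_j\in\Gamma$, draw independent $\eta_1,\dots,\eta_M\sim N(0,(h-s_j)I_m)$. Make independent runs from $(i,j,\zeta,\bar w_j+\eta_l)$, with outputs $g_l$, and set
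$$
\hat\theta_j=(\hat y_j,\hat z_j)\triangleq\frac1M\sum_{l=1}^M\Big(g_l,\frac{g_l\otimes\eta_l}{h-s_j}\Big).
$$
3. Toss an independent coin showing heads with probability $\lambda$. On heads leave the state unchanged. On tails add $\frac1k\big(b(t_i,x,\hat y_j,\hat z_j),\sigma(t_i,x,\hat y_j)\big)$ to $(B,S)$.

As in §2, the forecast used on tails is computed by assuming heads. The runs in item 2 involve only later moves, so the definition is not circular. Moreover $|B_i|,|S_i|\le K$, and $\Delta W_i$ is independent of $\mathcal F_{t_i}$ and the seeds of block $i$ jointly. Hence Lemma 2.1 applies. Define $Y,y,z$ by (2.1) and $v_i$ by (2.2).

### 3.2 Rate of Convergence

Fix $i$, and let $\zeta_j$ be the state after move $j$. Denote
$$
G_j\triangleq G_{i,j}(\zeta_j,\cdot),\qquad G^0_j\triangleq G_{i,j}(\zeta_{j-1},\cdot),\qquad\theta^0(s)\triangleq\Theta_sG^0_j(w_s)\ \text{ for }s\in I_j\cap\Gamma.
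$$

**Lemma 3.1** *We have*
$$
\frac1h\int_\Gamma E\big|\theta^0(s)-(Y_{t_i+s},z_{t_i+s})\big|^2ds\le Cv_i.
$$

*Proof.* *Step 1.* We show that
$$
(Y_{t_i+s},z_{t_i+s})=\Theta_sG_j(w_s)\quad\text{for a.e. }s\in I_j\cap\Gamma.\tag{3.3}
$$
Let $s\in I_j$ lie after the window. Then $\zeta_j$ is $\mathcal F_{t_i+s}$-measurable. The increment $w_h-w_s$, the seeds of later windows and the increments of later blocks are mutually independent, and independent of $\mathcal F_{t_i+s}$. Therefore $Y_{t_i+s}$ is the first component of $\Theta_sG_j(w_s)$. This component is smooth in $(s,w)$ and solves the backward heat equation, and $G_j$ is known at the end of the window. Itô's formula identifies $z$ with its gradient, which proves (3.3).

*Step 2.* Let $\mathcal G_j$ be generated by $\mathcal F_{t_i}$ and the first $j$ seeds of the block. Since the moves do not use $\Delta W_i$, we have $E\{G_j(w)|\mathcal G_{j-1}\}=G_{j-1}(w)$ for every $w$. So $(G_j)$ is a martingale in the Hilbert space with norm $\|\cdot\|$.

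The Gaussian mean of $G_0$ is $Y_{t_i}$, whence $|Y_{t_i}|\le\|G_0\|$. Also $Y_{t_{i+1}}=G_k(\Delta W_i)$, with $\Delta W_i$ independent of $\mathcal G_k$. Thus
$$
\sum_{j=1}^kE\|G_j-G_{j-1}\|^2=E\|G_k\|^2-E\|G_0\|^2\le v_i.
$$
The function $G^0_j$ is $\mathcal G_{j-1}$-measurable, and $G_j=G^0_j$ on heads. The coin is independent of $\mathcal G_{j-1}$, so
$$
\lambda E\|G^0_j-G_{j-1}\|^2\le E\|G_j-G_{j-1}\|^2.
$$
It follows that
$$
\sum_{j=1}^kE\|G^0_j-G_j\|^2\le\frac{4v_i}\lambda.\tag{3.4}
$$

*Step 3.* For $s\in\Gamma$, $w_s$ is independent of $\mathcal G_k$. By (3.3), (3.2) and (3.4), the quantity in the lemma is at most
$$
\frac1k\sum_{j=1}^k\frac C{\lambda h}E\|G_j^0-G_j\|^2\le\frac{Cv_i}{k\lambda^2h}.
$$
Since $k\lambda^2h=T$, the proof is complete. ■

Let $\hat y$ be the average of $g(\xi_n)$ over $n$ independent simulations of the chain.

**Theorem 3.2** *Let Assumption 1.1 hold. The control constructed above satisfies*
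$$
V(y,z)+\max_{i\le n}E|X_{t_i}-\xi_i|^2\le\frac Cn.
$$
*In particular, (1.1) is approximately solvable. For $0<\varepsilon<\frac12$ and a suitable $n\le C\varepsilon^{-2}$, we have $E\{V(\hat y,z)\}\le\varepsilon^2$, and the cost of computing $\hat y$ is at most $(m/\varepsilon)^{C\varepsilon^{-6}}$. The constants do not depend on $\mathbb X$, $\mathbb Y$ or $m$.*

*Proof.* We fix $i$ and estimate $\beta_i$ and $\gamma_i$ of Lemma 2.1.

*Step 1.* Put $\bar\theta_j\triangleq\Theta_{s_j}G^0_j(\bar w_j)$. Given $\mathcal G_{j-1}$, $s_j\in\Gamma$ and $\bar w_j$, the variable $\hat\theta_j$ is an average of $M$ independent terms with mean $\bar\theta_j$. Each has second moment at most $K^2(1+m/(\lambda h))$. Hence
$$
E\{1_\Gamma(s_j)|\hat\theta_j-\bar\theta_j|^2\}\le\frac{Cm}{\lambda hM}\le\frac Cn.\tag{3.5}
$$
Given $\mathcal G_{j-1}$ and $s_j=s\in\Gamma$, the law of $\bar w_j$ is that of $w_s$, and $w_s$ is independent of $\mathcal G_{j-1}$. So for any bounded measurable function $F$, which may also depend on $\mathcal F_{t_i}$,
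$$
\frac1k\sum_{j=1}^kE_{t_i}\{1_\Gamma(s_j)F(\bar\theta_j)\}=\frac1h\int_\Gamma E_{t_i}\{F(\theta^0(s))\}ds.\tag{3.6}
$$
Let $\rho$ be the fraction of indices $j$ for which the coin shows heads or $s_j\notin\Gamma$. These $k$ events are independent, and $E\rho\le3\lambda$ by (3.1). Thus
$$
E\rho^2\le9\lambda^2+\frac1k\le\frac Cn.\tag{3.7}
$$

*Step 2.* Write $b_i(\theta)\triangleq b(t_i,\xi_i,\theta)$. By construction,
$$
\Big|B_i-\frac1k\sum_j1_\Gamma(s_j)b_i(\bar\theta_j)\Big|\le C\rho+\frac Ck\sum_j1_\Gamma(s_j)|\hat\theta_j-\bar\theta_j|.
$$
By (3.5) and (3.7), the right side has second moment at most $C/n$. Apply (3.6) with $F=b_i$, and then (3.1) and Lemma 3.1. We get
$$
E|\beta_i|^2\le\frac Cn+C\lambda^2+\frac Ch\int_\Gamma E|\theta^0(s)-(Y_{t_i+s},z_{t_i+s})|^2ds\le\frac Cn+Cv_i.
$$

*Step 3.* Similarly,
$$
|\gamma_i|\le C\rho+\frac Ck\sum_j1_\Gamma(s_j)|\hat y_j-Y_{t_i}|.
$$
Let $y^0(s)$ be the first component of $\theta^0(s)$. It is bounded by $K$, as is the first component of $\bar\theta_j$. By (3.5)–(3.7),
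$$
E|\gamma_i|^2\le\frac Cn+\frac Ch\int_\Gamma E|y^0(s)-Y_{t_i}|^2ds\le\frac Cn+Cv_i.
$$
The last inequality uses Lemma 3.1 and $E|Y_{t_i+s}-Y_{t_i}|^2\le v_i$.

*Step 4.* Lemma 2.1 and (2.2) now give the first assertion. Since $E|\hat y-y|^2\le K^2/n$, (2.3) gives $E\{V(\hat y,z)\}\le C/n$. There are $nk=n^3$ moves. Each uses at most two evaluations and $M$ additional runs of the rest of the chain. So $\hat y$ costs at most $n(M+3)^{n^3}$, which is the stated bound. ■

## 4 Lower Bounds

We show that the cost cannot be made polynomial, and that the restriction on $\sigma$ cannot be dropped.

### 4.1 A Family of Hard Equations

The construction hides an $N$-digit binary counter in $g$. With high probability, each evaluation of $g$ advances the counter by at most one. On the other hand, every approximate solution displays the vector attached to position $2^{N-1}$.

Fix integers $N\ge2$ and $D\ge1$, and unit vectors $e_1,\dots,e_{2^N-1}\in\mathbb R^D$. Set
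$$
\theta\triangleq\frac1{24N^{3/2}},\qquad\mu\triangleq\frac\theta{16N},\qquad\eta\triangleq\frac\mu{7N^{3/2}},\qquad\alpha\triangleq\frac\theta{4\sqrt N}.
$$
Then $\eta\alpha$ is a constant multiple of $N^{-6}$. Take $T=2$, $m=1$, $f=0$, $\mathbb Y=(\mathbb R^D)^N$ and $\mathbb X=\mathbb Y\times\mathbb R^N\times\mathbb Y$.

For $1\le i\le N$, let $J_i$ and $J_i'$ be the closed first and second halves of $[\frac{i-1}N,\frac iN]$. Denote
$$
\varphi_i(t)\triangleq\operatorname{dist}(t,\mathbb R\setminus J_i)^{1/2},\quad\psi_i(t)\triangleq\operatorname{dist}(t,\mathbb R\setminus J'_i)^{1/2},\quad\chi(t)\triangleq4\operatorname{dist}(t,\mathbb R\setminus[1,2]).
$$
Then $\int\varphi_i=\kappa\triangleq N^{-3/2}/6$, $\int\psi_i^2=(4N)^{-2}$ and $\int\chi=1$. The forward process $X=(U,Q,R)$ starts at zero and solves
$$
dU^i_t=\varphi_i(t)\,\pi(Y_t)^idt,\qquad dQ^i_t=\psi_i(t)dW_t,\qquad dR_t=\chi(t)\,\pi(Y_t)dt.
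$$

It remains to define $g$. Let $F$ be the standard normal distribution function. For a point $(U,Q,R)$ put
$$
r^i\triangleq\pi(U^i/\kappa),\qquad\tau_i\triangleq\theta[1+F(4NQ^i)]\in[\theta,2\theta].
$$
Starting from $\ell_0=0$, define for $i=1,\dots,N$
$$
\nu_i\triangleq\ell_{i-1}+2^{N-i},\qquad d_i\triangleq\langle r^i,e_{\nu_i}\rangle-\tau_i,\qquad\omega_i\triangleq1_{\{d_i>0\}},\qquad\ell_i\triangleq\ell_{i-1}+\omega_i2^{N-i}.
$$
Let $A_i$ be the condition that $\omega_j=1$ for all $j>i$. Finally, set
$$
\Lambda\triangleq\min\{1,|d_1|/\mu,\dots,|d_N|/\mu\},\qquad\Phi^i\triangleq\frac\Lambda{\sqrt N}1_{A_i}e_{\nu_i},\qquad g\triangleq(1-\eta)\pi(R)+\eta\Phi.
$$

**Lemma 4.1** *These coefficients satisfy Assumption 1.1 with $K=8$. If $V(y,z)\le(\eta\alpha)^2/8$, then*
$$
\langle\pi(y^1),e_{2^{N-1}}\rangle>\theta/2.\tag{4.1}
$$

*Proof.* *Step 1.* The conditions on $b,\sigma$ are immediate, and $|\Phi|,|g|\le1$. For two points $x,x'\in\mathbb X$ we have
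$$
\Delta\triangleq\max_i\big[|r^i-r'^i|+|\tau_i-\tau_i'|\big]\le7N^{3/2}|x-x'|.
$$
If they have the same digits $\omega_i$, then $|\Phi-\Phi'|\le|\Lambda-\Lambda'|\le\Delta/\mu$. Otherwise, let $i$ be the first index where the digits differ. Then $\nu_i=\nu'_i$ and $|d_i|+|d'_i|=|d_i-d_i'|\le\Delta$, so $|\Phi|+|\Phi'|\le\Delta/\mu$. Hence $\eta\Phi$ is 1-Lipschitz and $g$ is 2-Lipschitz.

*Step 2.* Now evaluate all quantities at $X_2$. Since $U,Q$ are constant on $[1,2]$, $\Phi$ is $\mathcal F_1$-measurable. Write $\|\cdot\|_2$ for the $L^2$ norm, and denote $\rho\triangleq\sqrt{2V(y,z)}\le\eta\alpha/2$ and $\bar Y_t\triangleq E_tg(X_2)$. As $Y$ is a martingale and $|\bar Y_t|\le1$,
$$
\|\pi(Y_t)-\bar Y_t\|_2\le\|Y_t-\bar Y_t\|_2\le\rho.
$$
Thus $\|E_1R_2-\bar Y_1\|_2\le\rho$. Since $|R_2|\le1$, we have $\bar Y_1=(1-\eta)E_1R_2+\eta\Phi$, that is,
$$
\eta(\bar Y_1-\Phi)=(1-\eta)(E_1R_2-\bar Y_1).
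$$
So $\|\bar Y_1-\Phi\|_2\le\rho/\eta$, and therefore
$$
\|\pi(Y_t)-E_t\Phi\|_2\le\|Y_t-E_t\Phi\|_2\le\alpha,\qquad t\le1.\tag{4.2}
$$

*Step 3.* Denote $p_i\triangleq E\{\Lambda1_{A_i}\}$. We show that $p_1\ge\frac12$. The variable $\tau_i$ is uniform on $[\theta,2\theta]$ and independent of $(r^i,\nu_i)$. Hence $P(|d_i|<\mu)\le2\mu/\theta$, and
$$
p_N=E\Lambda\ge1-2N\mu/\theta=\tfrac78.
$$
Fix $i\ge2$ and let $M_t\triangleq E_t\{\Lambda1_{A_i}\}$, a continuous martingale. The index $\nu_i$ is known at the start of $J_i$. So (4.2) gives
$$
\langle r^i,e_{\nu_i}\rangle=\frac1{\kappa\sqrt N}\int_{J_i}\varphi_i(t)M_tdt+\varrho_i,\qquad\|\varrho_i\|_2\le\alpha.
$$
If $\omega_i=0$ and $|\varrho_i|\le\theta$, then the event $H\triangleq\{\min_{J_i}M\le3\theta\sqrt N\}$ occurs. Optional stopping at the first time in $J_i$ at which $M\le3\theta\sqrt N$ gives $E\{\Lambda1_{A_i}1_H\}\le3\theta\sqrt N$. By Chebyshev's inequality,
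$$
p_i-p_{i-1}=E\{\Lambda1_{A_i}1_{\{\omega_i=0\}}\}\le3\theta\sqrt N+\frac{\alpha^2}{\theta^2}=\frac3{16N}.
$$
Summing over $i$, we get $p_1\ge\frac78-\frac3{16}>\frac12$.

*Step 4.* Note that $\nu_1=2^{N-1}$. By (4.2) at $t=0$, we have $|y^1|\le2$ and
$$
\langle y^1,e_{\nu_1}\rangle\ge\frac{p_1}{\sqrt N}-\alpha\ge\frac1{4\sqrt N}.
$$
So the left side of (4.1) is at least $1/(8\sqrt N)>\theta/2$. ■

### 4.2 The Cost of Approximate Solutions

We consider randomized algorithms which access the coefficients through adaptively chosen point evaluations. All other computation is free.

**Theorem 4.2** *There is an absolute constant $c>0$ such that the following holds for all small $\varepsilon$. Consider the FBSDEs satisfying Assumption 1.1 with $K=8$, $T=2$, $m=1$, $f=0$, $b$ independent of $z$, and $\dim\mathbb X,\dim\mathbb Y\le1/\varepsilon$. Suppose that for each of them an algorithm returns, with probability at least $\frac12$, a point $y$ with $\inf_zV(y,z)\le\varepsilon^2$. Then its worst case cost is at least $\exp(c\varepsilon^{-1/6})$.*

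*Proof.* Take the largest $N$ with $(\eta\alpha)^2/8\ge2\varepsilon^2$, so that $N$ is of order $\varepsilon^{-1/6}$. Let $D\triangleq\lceil8\theta^{-2}\log(8N4^N)\rceil$. The dimensions are $O(N^5)$, hence at most $1/\varepsilon$ for small $\varepsilon$. By Lemma 4.1, a successful output satisfies (4.1). Only $g$ depends on the vectors $e_\nu$.

*Step 1.* For $q\ge1$, let $g_q$ be defined as $g$, with $e_\nu$ replaced by $0$ for all $\nu>q$. We claim that $g=g_q$ at every point satisfying
$$
|\langle r^i,e_\nu\rangle|\le\theta/2\quad\text{for all }i\text{ and all }\nu\ge q.\tag{4.3}
$$
Compare the two recursions by induction on $i$. If $\nu_i<q$, they give the same $d_i$. If $\nu_i\ge q$, both give $d_i\le-\theta/2\le-\mu$, so $\omega_i=0$ and $d_i$ does not affect $\Lambda$. Thus the digits and $\Lambda$ agree.

Moreover $\ell_N<q$, because $\ell_N$ is either zero or equal to some $\nu_i$ with $\omega_i=1$. If $A_i$ holds, then $\ell_N\ge\ell_{i-1}+2^{N-i}-1=\nu_i-1$, and so $\nu_i\le q$. Hence only $e_1,\dots,e_q$ can appear in $\Phi$, which proves the claim.

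*Step 2.* Suppose the algorithm always makes fewer than $2^{N-1}$ evaluations. Choose the $e_\nu$ independently and uniformly in $\{\pm D^{-1/2}\}^D$. Consider the modified execution in which the $q$-th evaluation of $g$ is answered by $g_q$. There the $q$-th point is independent of $(e_\nu)_{\nu\ge q}$, and the output is independent of $e_{2^{N-1}}$.

For fixed $|r|\le1$, Hoeffding's inequality gives
$$
P\big(|\langle r,e_\nu\rangle|>\theta/2\big)\le2e^{-D\theta^2/8}\le\frac1{4N4^N}.
$$
Take a union bound over at most $N4^N$ such events. With probability at least $\frac34$, the $q$-th point satisfies (4.3) for every $q$, and the output violates (4.1). On this event the modified and the true executions coincide, by Step 1.

So for some fixed choice of the $e_\nu$ the algorithm fails with probability at least $\frac34$, a contradiction. Its worst case cost is therefore at least $2^{N-1}$. ■

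Theorems 2.4 and 4.2 together show that, for coefficients independent of $z$ and with $K=8$, $T=2$, the logarithm of the optimal dimension-free cost lies between $c\varepsilon^{-1/6}$ and $C\varepsilon^{-2}\log(1/\varepsilon)$. We do not know the exact exponent.

### 4.3 Diffusion Coefficients Depending on $Z$

Finally, let $\sigma$ depend on $z$, with $V$ defined as in (1.2).

**Theorem 4.3** *Let $\mathbb X=\mathbb Y=\ell^2$, $m=T=1$, $x_0=0$ and $b=f=0$. There are bounded Lipschitz functions $\sigma=\sigma(z)$ and $g$ such that $\inf V>0$.*

*Proof.* Take $\phi,\delta$ from Theorem 1.2. Let $\sigma\triangleq\phi\circ\pi$, and let $g$ be the projection onto the ball of radius $L\triangleq4/\delta$. For any control, (1.4) gives
$$
E|Y_1-X_1|^2=|y|^2+E\int_0^1|z_t-\phi(\pi z_t)|^2dt\ge\delta^2.
$$
Since $|\sigma|\le1$, Itô's formula gives $E|X_1|^4\le3$. As $|x-g(x)|\le|x|^2/L$, we get $\|X_1-g(X_1)\|_2\le\sqrt3/L\le\delta/2$. Therefore $V(y,z)\ge\delta^2/8$. ■
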